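# Neuro-Functional Connectivity Discovery from About √n Unknown Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sensors does it take to recover the connectivity of $n$ neurons, when every sensor reports an unknown mixture of them? The guarantee of Huang et al. requires at least $n$. We show that roughly $\sqrt n$ sparse, non-negative, random sensors are enough, and that this is optimal.

There are three results. (a) *Recovery*: from $N$ samples of $p$ uncalibrated sensors, we estimate every entry of the $n\times n$ correlation and lagged correlation matrices with error $\tilde O\big(\frac{\sqrt n}{p}(1+\sqrt{n/N})\big)$. This yields the wiring of a sparse network without any stimulus. For $p=n^{1/2+\beta}$ and $N=n$, the algorithm takes polynomial time. (b) *Exact identification*: with sparse stimuli, $O(\sqrt{nd}\log n)$ inputs and outputs determine all three system matrices of a network of degree $d$. (c) *Lower bounds*: both results are optimal up to logarithmic factors, even against methods that know the sensors.

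## 1 Introduction

Functional connectivity is usually described either by the correlations between neurons (or groups of neurons) or by the coupling matrix of a dynamical model. A standard model of the second kind is

$$\begin{aligned}x(t+1)&=Ax(t)+Bu(t)+v(t),\\ y(t)&=Cx(t)+w(t).\end{aligned}\tag{1.1}$$

Here $x(t)\in\mathbb R^n$ is the hidden activity, $u(t)\in\mathbb R^m$ is the stimulus, $y(t)\in\mathbb R^p$ is the recording, and $v,w$ are noise. When $C$ is unknown, a change of state coordinates alters the connectivity and leaves the data unchanged.

Huang, Sidiropoulos, Papalexakis, Faloutsos, Talukdar and Mitchell [10] removed this ambiguity with a condition on $C$ alone. They proved that a non-negative, sufficiently scattered $C$ is determined by its column space, and found experimentally that sparse random matrices meet the condition. Their argument needs $C$ to have full column rank, so it resolves at most one neuron per sensor. It also assumes exact data and the global solution of a non-convex problem.

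We show that sparsity and non-negativity of $C$ can resolve almost $p^2$ neurons, efficiently and from noisy data. Our contributions are: (a) an *algorithm* that recovers connectivity from the outputs alone, with no randomness assumed in the network; (b) *exact identification* of $A$, $B$ and $C$ when the stimuli are sparse as well; and (c) matching *lower bounds*.

## 2 Identifiability

When $p\ll n$, the column space of $C$ is all of $\mathbb R^p$ and carries no information. We use local structure instead. The sensors that see a given neuron form a small, nearly rank-one block of the output covariance, and a $p\times p$ matrix has room for almost $p^2$ such blocks. The difficulty is that correlated neurons merge their blocks, while weak correlations disturb every entry.

**Notation.** Neurons are indexed by $a,b$ and sensors by $i,j$. The $i$-th row of $C$ is $c_i^T$, with support $S_i$. The support of column $a$ is $F_a$. We write $\Gamma_\tau=\mathbb E\,x(t+\tau)x(t)^T$ and $\Sigma=\Gamma_0$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. Logarithms are natural, and $K,c$ denote absolute positive constants. A single integer $\kappa\ge\max(100,\log n)$ bounds all condition numbers.

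**Assumption 1.** *The activity $x$ is a zero-mean stationary Gaussian process, and:*

1. *$\Sigma_{aa}=1$, and $\Sigma_{ab}\le1-1/\kappa$ for $a\ne b$;*
2. *for every $T$, the covariance matrix of $(x(1),\dots,x(T))$ has norm at most $\kappa$;*
3. *the noise variables $w_i(t)$ are centered Gaussians of variance at most $\kappa$, independent of each other and of $x$.*

**Assumption 2.** *The entries of $C$ are independent of each other and of $(x,w)$, lie in $[0,\kappa]$, and satisfy*
$$\Pr(C_{ia}\ne0)\le s,\qquad \Pr(C_{ia}\ge1/\kappa)\ge s/\kappa .$$

Unit variance fixes the scale of the neurons. The matrix $\Sigma$ may be dense or singular, and $x$ need not follow (1.1).

**Theorem 2.1.** *Let $y=Cx+w$ satisfy Assumptions 1 and 2. Suppose that*
$$s\ge 1/n,\qquad ps\ge\kappa^{27},\qquad \delta:=s\sqrt n\,\big(1+\sqrt{n/N}\big)\le\kappa^{-50}.$$
*Given $y(0),\dots,y(N)$ and $n,s,\kappa$, Algorithm 1 runs in time $n^{O(\log n/\log(1/\delta))}$. With probability at least $1-1/n$, it returns $n\times n$ matrices such that, for one permutation matrix $\Pi$,*
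$$\|\hat\Gamma_\tau-\Pi\Gamma_\tau\Pi^T\|_{\max}\le\kappa^{40}\delta,\qquad\tau=0,1.$$

*Proof.* See Appendix A.

For example, let $\kappa=n^{o(1)}$, $p=n^{1/2+\beta}$ with $0<\beta<1/2$ fixed, $s=\kappa^{27}/p$, and $N=n$. The error is then $n^{-\beta+o(1)}$ and the running time is $n^{O(1/\beta)}$. When $\kappa$ is polylogarithmic, $\sqrt n\,\mathrm{polylog}(n)$ sensors suffice in quasi-polynomial time.

**Corollary 2.2.** *Suppose in addition that $x$ follows (1.1), with $Bu(t)+v(t)$ uncorrelated with $x(t)$. Suppose that $\Sigma\succeq I/\kappa$, and that each row of $A$ has at most $d$ nonzero entries. Then, on the same event, the linear programs (3.3) recover every row of $\Pi A\Pi^T$ with Euclidean error at most $\kappa^{42}d\delta$. Thresholding gives the exact wiring diagram if all nonzero weights exceed twice this bound in magnitude.*

*Proof.* See Appendix A.

The stimulus may be absent or unobserved, $B$ may be dense, and the noise may be correlated across neurons. The assumptions hold with $\kappa=O(\log n)$, after rescaling the states, in the following standard case:

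- $\sum_t\|A^t\|=O(1)$;
- $Bu+v$ is white Gaussian, with covariance between two constant multiples of $I$;
- $C$ has Bernoulli–exponential entries as in [10], conditioned on the likely event that they are all $O(\log n)$.

Observed sparse stimuli allow exact recovery of the whole system.

**Theorem 2.3.** *There is a constant $K$ such that the following holds for $n\ge K$ and $p,m\le n$. Let $A$ be any fixed matrix with at most $d\ge1$ nonzero entries in each row and column. Let the entries of $B$ and $C$ be independent and nonzero with probabilities $s_B$ and $s_C$, each having a density bounded by $n$ given that it is nonzero. Let all entries of $A,B,C$ have magnitude at most $n$. Suppose that*
$$ps_C\ge K\log n,\qquad ms_B\ge K\log n,\qquad Knd\,s_Bs_C\le1 .$$
*Then, with probability at least $1-1/n$, the procedure of §3.3 computes*
$$DAD^{-1},\qquad DB,\qquad CD^{-1}$$
*from $CB$ and $CAB$ in $O(p^2m^2)$ arithmetic operations, where $D$ is a scaled permutation matrix. For $0\le\nu\le1$, entrywise errors of at most $\nu n^{-K}$ in the input cause entrywise errors of at most $\nu$ in the output.*

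*Proof.* See Appendix B.

Taking $s_B=s_C=(Knd)^{-1/2}$ gives $p=m=O(\sqrt{nd}\log n)$.

The closest earlier work assumes that the sensors are known. Dasarathy, Shah, Bhaskar and Nowak [7] recover a matrix with $d$ nonzero entries per row and column from a two-sided sketch of size $O(\sqrt{nd}\log n)$. Theorem 2.3 attains that size with both sketching matrices unknown. Entrywise error proportional to a Frobenius norm is the guarantee of CountSketch [6] and its matrix version [12], whose decoders use the hash functions. Theorem 2.1 reaches the corresponding rate, up to powers of $\kappa$, without them.

Among blind methods, second-order separation of more sources than sensors [8] assumes uncorrelated sources, which excludes connectivity. Correlated latent variables are allowed in [2], but the mixing matrix must have full column rank, as in [10]. General polynomial-time system identification [5] determines the matrices only up to similarity. To our knowledge, Theorem 2.1 is the first polynomial-time guarantee for correlated Gaussian sources with unknown sensors and $p\ll n$.

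## 3 Proposed Method

The method first finds a group of sensors for each neuron. It then reads each correlation from the entries between two groups. We borrow the search over common neighbors of a tuple from Arora, Ge and Moitra [3], who use it for incoherent dictionaries. Testing for a single hidden cause through rank-one structure is the classical tetrad method [13]. Median decoding comes from [6].

### 3.1 Finding the neurons

Keep only the first $\lceil\kappa^{27}/s\rceil$ sensors, and set
$$\varepsilon=\kappa^{31}\delta,\qquad\eta=\kappa^{6}\varepsilon,\qquad r=\left\lceil\frac{5\log n}{\log(1/\delta)}\right\rceil,\qquad \hat R_\tau=\frac1N\sum_{t=0}^{N-1}y(t+\tau)y(t)^T .$$
Only off-diagonal entries of $\hat R_\tau$ will be used. Call distinct sensors *adjacent* if $\hat R_0(i,j)\ge1/(2\kappa^2)$.

A *patch* is a set $U$ of at least $\kappa^{25}$ sensors, with gains $g_i\in[1/(2\kappa),2\kappa]$, such that
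$$|\hat R_0(i,j)-g_ig_j|\le\eta\quad\text{for all distinct }i,j\in U.\tag{3.1}$$
The *lag-$\tau$ score* of two patches $(U,g)$ and $(U',g')$ is
$$\operatorname{median}\left\{\frac{\hat R_\tau(i,j)}{g_ig'_j}: i\in U,\ j\in U',\ i\ne j\right\}.\tag{3.2}$$

The proof has two main parts. Every patch, however it was found, belongs to exactly one neuron. Conversely, a patch for each neuron can be grown from $r$ sensors.

### 3.2 Sparse connectivity

Under (1.1) we have $\Gamma_1=A\Sigma$. Following Han, Lu and Liu [9], we estimate row $a$ of $A$ by a row vector $z$ that solves
$$\text{minimize }\|z\|_1\quad\text{subject to}\quad\|z\hat\Gamma_0-\hat\Gamma_1(a,:)\|_\infty\le2\sqrt{\kappa d}\,\kappa^{40}\delta.\tag{3.3}$$

### 3.3 Using the stimuli

Let $H=CB$; here $j$ indexes stimuli. Join two entries of $H$ if they lie in a singular $2\times2$ submatrix with four nonzero entries. In these tests, numbers of magnitude below $n^{-16}/2$ count as zero. Each connected component with more than one entry represents a neuron $a$. Its rows form $F_a$, and its columns form a set $G_a$.

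Choose $i_a\in F_a$. Using only entries of that component, put
$$\tilde C_{ia}=\frac{H_{ij}}{H_{i_aj}}\quad(i\in F_a),\qquad\tilde B_{aj}=\frac{H_{ij}}{\tilde C_{ia}}\quad(j\in G_a),$$
with any available $j$ in the first formula and any available $i$ in the second. Set the remaining entries to zero. Finally, let $\tilde A_{ab}$ be the median of $(CAB)_{ij}/(\tilde C_{ia}\tilde B_{bj})$ over $F_a\times G_b$.

For standard white Gaussian stimuli independent of the noise, $CB=\mathbb E\,y(t+1)u(t)^T$ and $CAB=\mathbb E\,y(t+2)u(t)^T$. By (A.1) below, polynomially many samples give the required precision whenever the output spectrum is polynomially bounded.

### 3.4 Summary of the proposed method

**Algorithm 1** (Connectivity from outputs alone)

1. For every ordered tuple $(i_1,\dots,i_r)$ of pairwise adjacent sensors:
   - Set $\gamma=\big(\hat R_0(i_1,i_2)\hat R_0(i_1,i_3)/\hat R_0(i_2,i_3)\big)^{1/2}$ and $g_j=\hat R_0(i_1,j)/\gamma$.
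   - Let $U$ consist of the other sensors $j$ that are adjacent to the whole tuple and have $g_j\in[1/(2\kappa),2\kappa]$.
   - While two members of $U$ violate (3.1), delete both.
   - If $|U|\ge\kappa^{25}$, record the patch $(U,g)$.
2. Scan the recorded patches. Keep one if its lag-0 score with every previously kept patch is below $1-1/(2\kappa)$.
3. Return the matrices $\hat\Gamma_0,\hat\Gamma_1$ of scores between the kept patches.

The running time is $n^{O(r)}$, and $r$ is a constant when $\delta$ is a fixed negative power of $n$.

## 4 Lower Bounds

The first bound applies to every sensor matrix, including dense and specially designed ones.

**Theorem 4.1.** *Let $1\le p\le n/4$, and fix any $p\times n$ matrix $C$. For every estimator based on $C$ and $y(0),\dots,y(N)$, there is a process satisfying Assumption 1 for which, with probability at least $1/3$,*
$$\|\hat\Sigma-\Sigma\|_{\max}\ge c\,\min\left\{\frac{\sqrt n}{p}\Big(1+\sqrt{\frac nN}\Big),\ \frac1{\sqrt{\log n}}\right\}.$$

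With $s=\kappa^{27}/p$, Theorem 2.1 matches this up to a power of $\kappa$. Thus, for polylogarithmic $\kappa$, knowing and designing the sensors can improve the error only by logarithmic factors.

The second bound concerns the wiring diagram itself. Let $\mathcal A_d$ be the set of matrices with entries in $\{0,1/(2d)\}$ and at most $d$ nonzero entries in each row and column.

**Theorem 4.2.** *Let $n\ge K$, $12\le d\le\sqrt n$ and $p,m\le n$, where $m=0$ is allowed. Fix any $B,C$ with entries of magnitude at most $n$. Run (1.1) in stationarity with independent standard white Gaussian $u,v,w$. If*
$$p(p+m)\log^2(nN)\le c\,nd\log n,$$
*then two matrices in $\mathcal A_d$ with non-isomorphic graphs give laws of $(u,y(0),\dots,y(N))$ within total variation distance $1/10$.*

*Proofs.* See Appendix C.

With $p,m\le n^{1/2-\beta}$, recovery therefore takes $\exp(\Omega(n^\beta))$ samples. A square-root lower bound was proved earlier for a different measurement model, path-delay tomography [1]. The loss of a factor $(p/n)^2$ in effective sample size also occurs in compressive covariance estimation [4].

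## 5 Conclusions

- *Recovery*: about $\sqrt n$ unknown sparse sensors reveal the correlations of $n$ neurons, and the wiring when it is sparse.
- *Exact identification*: with sparse stimuli, two impulse-response matrices determine the whole system.
- *Optimality*: the number of sensors and the error rate are best possible up to logarithmic factors.

The results are asymptotic, and the large powers of $\kappa$ have not been optimized. Theorem 2.1 needs independent sensor entries with density below $n^{-1/2}$. It does not cover spatially organized lead fields or the constant densities used in the experiments of [10]. Whether outputs alone permit polynomial time at $p=\sqrt n\,\mathrm{polylog}(n)$ remains open.

## A Proof of Theorem 2.1 and Corollary 2.2

From now on $p=\lceil\kappa^{27}/s\rceil$. The hypotheses give
$$s\le s^2n\le\delta^2,\quad n\ge\kappa^{100},\quad ps\le2\kappa^{27},\quad p\le n^2,\quad 10\le r\le\kappa,\quad\kappa^3\eta\le\kappa^{-10}.$$
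Also $\|\Gamma_\tau\|\le\kappa$ and $\|\Gamma_\tau\|_{\max}\le1$, and $\mu_i=\mathbb Ec_i$ satisfies $\|\mu_i\|\le\kappa\delta$. Call sensor $i$ *strong* for neuron $a$ if $C_{ia}\ge1/\kappa$.

Each of Lemmas A.1–A.3 holds with probability $1-O(n^{-2})$. The rest of the proof is deterministic.

**Lemma A.1.** *Every sensor has $|S_i|\le\kappa^2sn$. Every neuron has at least $\kappa^{26}/2$ strong sensors. For all $i\ne j$ and $\tau=0,1$,*
$$|\hat R_\tau(i,j)-c_i^T\Gamma_\tau c_j|\le\varepsilon.$$

*Proof.* The first two claims are Chernoff bounds, using $sn\ge1$.

For the third, let $z\in\mathbb R^N$ be centered Gaussian with covariance norm at most $V$. By [11, Lemma 1], $|\|z\|^2-\mathbb E\|z\|^2|\le2V(\sqrt{Nh}+h)$ with probability at least $1-2e^{-h}$. Apply this to the sum and difference of two jointly Gaussian vectors $z,z'$, each with covariance norm at most $V$, and take $h=10\log n$. With probability at least $1-4n^{-10}$,
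$$\frac1N|z^Tz'-\mathbb Ez^Tz'|\le\frac{80V\log n}{\sqrt N}.\tag{A.1}$$
Given $C$, the time series of sensor $i$ has covariance norm at most $\kappa\|c_i\|^2+\kappa\le2\kappa^5sn$. The error is thus at most $160\kappa^6sn/\sqrt N\le\varepsilon$. Take a union bound. **QED**

**Lemma A.2.** *For all neurons $a,b$, possibly equal, there is a set $E_{ab}$ of at most $\kappa^2$ sensors such that*
$$|\hat R_\tau(i,j)-C_{ia}\Gamma_\tau(a,b)C_{jb}|\le2\varepsilon$$
*for $\tau=0,1$ and all distinct $i\in F_a\setminus E_{ab}$ and $j\in F_b\setminus E_{ab}$.*

*Proof.* Fix $a,b$, $\Gamma=\Gamma_\tau$ and $i\ne j$. Write $c_i=C_{ia}e_a+f$ and $c_j=C_{jb}e_b+f'$. Then
$$c_i^T\Gamma c_j-C_{ia}\Gamma_{ab}C_{jb}=C_{ia}e_a^T\Gamma f'+C_{jb}f^T\Gamma e_b+f^T\Gamma f'.\tag{A.2}$$
Condition on $C_{ia}$ and $C_{jb}$. The vectors $f,f'$ remain independent. Each has a second-moment matrix at most $\kappa^2sI+\mu\mu^T$, where its mean $\mu$ has norm at most $\kappa\delta$. The first two terms of (A.2) therefore each have second moment at most $2\kappa^6\delta^2$. The second moment of the third is at most
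$$\kappa^4s^2\|\Gamma\|_F^2+2\kappa^6s\delta^2+\kappa^6\delta^4\le2\kappa^6\delta^2 .$$
So (A.2) has second moment at most $18\kappa^6\delta^2$.

Call $(i,j)$ *bad* if $i\in F_a$, $j\in F_b$, and (A.2) exceeds $\varepsilon$ in magnitude. By Markov's inequality, the expected number of bad pairs is at most
$$18(ps)^2\kappa^6\delta^2/\varepsilon^2\le72/\kappa^2<1/e.$$
Disjoint pairs of sensors are independent. Hence the probability that $h$ disjoint bad pairs exist is at most $e^{-h}$. For $h=\lfloor\kappa^2/4\rfloor$, this is at most $n^{-10}$.

Take a union bound over $a,b,\tau$. For each lag choose a maximal family of disjoint bad pairs, and let $E_{ab}$ contain the sensors of both families. Every bad pair meets $E_{ab}$. Lemma A.1 adds at most $\varepsilon$ to the error. **QED**

Let $\mathcal N(a)=\{b:|\Sigma_{ab}|\ge\kappa^{-9}\}$, and let $\mathcal N(S)=\bigcup_{a\in S}\mathcal N(a)$. Rows of $\Sigma$ have norm at most $\kappa$, so $|\mathcal N(a)|\le\kappa^{20}$. Call distinct sensors $i,j$ *linked* if $S_i$ meets $\mathcal N(S_j)$. This relation is symmetric.

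**Lemma A.3.**

1. *If $i\ne j$ and $\hat R_0(i,j)\ge1/(8\kappa^2)$, then $i$ and $j$ are linked.*
2. *If $j$ is linked to at least $r$ members of $F_a$, then $S_j$ meets $\mathcal N(a)$.*
3. *Any $\kappa^{25}$ pairwise linked sensors include at least $\kappa^3$ members of a single $F_a$.*

*Proof.* (1) For a fixed vector $z$, Bernstein's inequality [14] gives, with probability at least $1-2n^{-10}$,
$$|(c_i-\mu_i)^Tz|\le\kappa^3\big(\sqrt s\,\|z\|+\|z\|_\infty\big).\tag{A.3}$$
Obtain $Z$ from $\Sigma$ by zeroing the entries of magnitude at least $\kappa^{-9}$. The symmetric matrix $\Sigma-Z$ has absolute row sums at most $\kappa^{11}$, so $\|Z\|\le2\kappa^{11}$. If $i,j$ are not linked, then $c_i^T\Sigma c_j=c_i^TZc_j$.

We use (A.3) three times. Applied to $c_j$ and each row of $Z$, it gives
$$\|Zc_j\|_\infty\le\kappa^2\delta+\kappa^3(\kappa\delta+\kappa^{-9})\le2\kappa^{-6}.$$
Applied to $c_j$ and $Z\mu_i$, whose norm is at most $2\kappa^{12}\delta$, it gives $|\mu_i^TZc_j|\le\kappa^{16}\delta$. Finally, condition on $c_j$ and apply it to $c_i$ and $Zc_j$. The bound on $|S_j|$ gives $\sqrt s\,\|Zc_j\|\le2\kappa^{13}\delta$, so
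$$|(c_i-\mu_i)^TZc_j|\le2\kappa^{16}\delta+2\kappa^{-3}.$$
After a union bound, every unlinked pair has $\hat R_0(i,j)\le3\kappa^{16}\delta+2\kappa^{-3}+\varepsilon<1/(8\kappa^2)$.

(2) Condition on a row $j$ with $|S_j|\le\kappa^2sn$ and $S_j\cap\mathcal N(a)=\emptyset$. The set $\mathcal N(S_j)$ omits $a$ and has at most $\kappa^{22}sn$ members. Each other sensor lies in $F_a$ and is linked to $j$ with probability at most $s\kappa^{22}\delta^2$, independently. The expected number of such sensors is at most $2\kappa^{49}\delta^2\le\delta$. The probability that there are at least $r$ is thus at most $\delta^r\le n^{-5}$. There are at most $n^3$ pairs $(a,j)$.

(3) Fix a set of $\ell=\kappa^{25}$ sensors and reveal their rows in order. Call $(i,a)$ a *hit* if $a\in S_i$ and $a\in\mathcal N(S_j)$ for an earlier sensor $j$ of the set. Stop if a row violates the size bound of Lemma A.1.

Each row offers at most $\ell\kappa^{22}sn$ positions for a hit. The number of hits is therefore dominated by a binomial variable with mean at most $\ell^2\kappa^{22}\delta^2\le1$. It reaches $5\kappa\ell$ with probability at most $1/(5\kappa\ell)!\le n^{-5\ell}$. There are at most $n^{2\ell}$ sets, so we may assume that each has fewer than $5\kappa\ell$ hits.

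Suppose that the set is pairwise linked and contains at most $M$ members of each $F_b$. Each pair in the set is witnessed by a hit $(i,a)$ of its later sensor, with the earlier sensor in $F_b$ for some $b\in\mathcal N(a)$. One hit witnesses at most $\kappa^{20}M$ pairs. Thus
$$\binom\ell2\le5\kappa\ell\cdot\kappa^{20}M,$$
which gives $M\ge\kappa^3$. **QED**

Say that neuron $a$ is *present* in a patch $(U,g)$ if $|U\cap F_a|\ge\kappa^3$.

**Lemma A.4.** *Exactly one neuron is present in each patch. If $a$ is present in $(U,g)$ and $b$ is present in $(U',g')$, their lag-$\tau$ score is within $\kappa^3\eta$ of $\Gamma_\tau(a,b)$.*

*Proof.* Suppose that $a$ is present in $U$. For $i\in(U\cap F_a)\setminus E_{aa}$, put $q_i=C_{ia}/g_i>0$. There are at least three such sensors. By (3.1) and Lemma A.2, any two satisfy $|q_iq_j-1|\le8\kappa^2\eta$. The identity $q_i^2=(q_iq_j)(q_iq_k)/(q_jq_k)$ then gives $|q_i-1|\le16\kappa^2\eta$.

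The same holds for $b$ and $U'$. Applying Lemma A.2 again,
$$\left|\frac{\hat R_\tau(i,j)}{g_ig'_j}-\Gamma_\tau(a,b)\right|\le33\kappa^2\eta+8\kappa^2\varepsilon\le\kappa^3\eta\tag{A.4}$$
for all distinct $i\in U\cap F_a$ and $j\in U'\cap F_b$ outside $E_{aa}\cup E_{bb}\cup E_{ab}$.

If two neurons $a\ne b$ were present in one patch, we could choose such $i,j$ within it. By (3.1), the lag-0 ratio in (A.4) is within $4\kappa^2\eta$ of $1$. Hence $\Sigma_{ab}\ge1-2\kappa^{-10}$, contradicting Assumption 1. So at most one neuron is present.

By (3.1) and Lemma A.3(1), the members of a patch are pairwise linked. Lemma A.3(3) shows that some neuron $a$ is present. By Lemma A.3(2), every member of $U\setminus F_a$ lies in $F_{a'}$ for some $a'\in\mathcal N(a)\setminus\{a\}$. None of these neurons is present, so
$$|U\setminus F_a|\le\kappa^{23}\le|U|/\kappa^2.$$
The same bound holds for $U'$. Therefore (A.4) holds for more than half of the pairs in (3.2), and so for their median. **QED**

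**Lemma A.5.** *Every neuron is present in some patch recorded by Algorithm 1.*

*Proof.* Fix $a$, and let $E=\bigcup_{b\in\mathcal N(a)}E_{ab}$, so that $|E|\le\kappa^{22}$. Call a sensor *good* if it is strong for $a$ and lies outside $E$. Good sensors are pairwise adjacent by Lemma A.2. Consider a tuple of $r$ good sensors. The same lemma gives $|C_{i_1a}/\gamma-1|\le4\kappa^2\varepsilon$. Consequently,
$$|g_j-\Sigma_{ab}C_{jb}|\le\kappa^4\varepsilon\quad\text{for }b\in\mathcal N(a),\ j\in F_b\setminus E,\ j\ne i_1.\tag{A.5}$$
Taking $b=a$ shows that all good sensors outside the tuple enter $U$.

By Lemma A.3(1) and (2), each $j\in U$ lies in $F_b$ for some $b\in\mathcal N(a)$. If $j\notin E$ and $i\in U\setminus\{j\}$ is good, then (A.5) and Lemma A.2 give
$$|\hat R_0(i,j)-g_ig_j|\le2\varepsilon+3\kappa^5\varepsilon\le\eta .$$
A good sensor can therefore be deleted only together with a member of $E$. At least $\kappa^{26}/2-2\kappa^{22}-r\ge\kappa^{25}$ good sensors survive. **QED**

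*Proof of Theorem 2.1.* By Lemma A.4, two patches of the same neuron have lag-0 score at least $1-\kappa^{-10}$. Patches of different neurons have score at most $1-1/\kappa+\kappa^{-10}$. Together with Lemma A.5, this shows that step 2 keeps exactly one patch for each neuron. The scores have error at most $\kappa^3\eta=\kappa^{40}\delta$. The total failure probability is $O(n^{-2})\le1/n$. **QED**

*Proof of Corollary 2.2.* Relabel so that $\Pi=I$. Put $\zeta=\kappa^{40}\delta$ and $M=\sqrt{\kappa d}$. Let $\alpha$ be row $a$ of $A$. Since $\alpha\Sigma\alpha^T\le\operatorname{Var}x_a(t+1)=1$, we have $\|\alpha\|_1\le M$. Thus $\alpha$ is feasible for (3.3).

Let $z$ be a minimizer and $h=z-\alpha$. From $\|z\|_1\le\|\alpha\|_1$, the $\ell_1$ mass of $h$ outside the support of $\alpha$ is at most its mass on that support. Hence $\|h\|_1\le2\sqrt d\,\|h\|$. Also $\|h\Sigma\|_\infty\le M\zeta+2M\zeta+\zeta\le4M\zeta$. Therefore
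$$\|h\|^2/\kappa\le h\Sigma h^T\le8\sqrt d\,M\zeta\,\|h\|,$$
and $\|h\|\le8\kappa^{3/2}d\zeta\le\kappa^{42}d\delta$. **QED**

## B Proof of Theorem 2.3

Let $G_a$ be the support of row $a$ of $B$. Call $(i,j)\in F_a\times G_a$ *private* to $a$ if no other neuron $b$ has $C_{ib}B_{bj}\ne0$.

**Few collisions.** By Chernoff bounds, with probability $1-O(n^{-2})$ all row and column supports of $B$ and $C$ are within a factor of two of their expected sizes.

Let $Z_i$ contain $S_i$ and every $b$ with $A_{ab}\ne0$ for some $a\in S_i$. Then $|Z_i|\le4dns_C$. Given $C$, the number of stimuli that drive both $b$ and a neuron of $Z_i\setminus\{b\}$ is binomial, with mean at most $ms_B\cdot4/K$. For large $K$, with probability $1-O(n^{-2})$, it is at most $ms_B/20\le|G_b|/10$ for all $i,b$. The same argument applies to the transposed system. Consequently:

1. At least 90% of each row and each column of $F_a\times G_a$ is private to $a$.
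2. For all $a,b$, at least 80% of the pairs in $F_a\times G_b$ satisfy $(CAB)_{ij}=C_{ia}A_{ab}B_{bj}$.

**The rank-one test.** Fix the supports, and consider a $2\times2$ submatrix of $H$ whose four entries are not identically zero as polynomials in the weights. Its determinant is
$$\sum_{a\ne b}C_{ia}C_{i'b}\,(B_{aj}B_{bj'}-B_{aj'}B_{bj}).$$
The monomials here are distinct. The sum therefore vanishes identically exactly when the two diagonal entries are private to one neuron $a$ and the two off-diagonal entries are private to one neuron $b$. In that case $C_{ia}B_{aj'}\ne0$, so $a=b$. Thus the determinant vanishes identically if and only if all four entries are private to the same neuron.

**Separation from zero.** If $X$ has density at most $n$, then $\mathbb E|X-\theta|^{-1/2}\le\sqrt{8n}$ for every $\theta$. Let $f$ be a homogeneous polynomial of degree $k\le4$ in the weights, affine in each one, with a monomial of coefficient $\pm1$. Condition on the variables outside that monomial and integrate the others one at a time. This gives $\mathbb E|f|^{-1/2}\le(8n)^{k/2}$, and hence $\Pr(|f|\le n^{-16})\le64n^{-6}$.

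Apply this to the entries of $B$, $C$ and $H$ and to the determinants above, at most $n^4$ polynomials in all. With probability $1-O(n^{-2})$, each one that is not identically zero exceeds $n^{-16}$ in magnitude. Entries of $H$ are at most $n^3$ in magnitude. So, for large $K$, every test in §3.3 is decided correctly despite the input errors.

**Reconstruction.** By fact 1, two private entries of $a$ in the same row or column lie in a $2\times2$ submatrix that is entirely private to $a$. Any two rows of $F_a\times G_a$ also share a private column. The components with more than one entry are therefore exactly the private sets of the neurons, and each meets every row and column of its rectangle.

Label the components by their neurons and let $D=\operatorname{diag}(C_{i_aa})$. With exact data, the formulas of §3.3 give $CD^{-1}$ and $DB$. By fact 2, the medians give $DAD^{-1}$.

Each ratio used is a product of at most six data entries or their reciprocals. The exact data are at most $n^5$ in magnitude, and the inverted entries are at least $n^{-16}$. Errors are thus amplified by at most a fixed power of $n$. The medians obey the same bound by fact 2.

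Listing the submatrices takes $O(p^2m^2)$ operations. The medians take $O(n^2pm\,s_Bs_C)=O(npm)$ operations, and $n\le pm$ because the private sets are disjoint. **QED**

## C Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Let the $x(t)$ be independent with law $N(0,I+E)$, where $E$ is symmetric, has zero diagonal, and satisfies $\|E\|\le1/2$. Assumption 1 holds. Suppose that the data under $E$ and under $0$ are within total variation distance $1/3$. Then, under one of the two, any estimator errs by at least $\|E\|_{\max}/2$ with probability at least $1/3$. We construct $E$ in two ways.

First let $h=\lceil8p^2/n\rceil+1\le n$. Consider symmetric matrices with zero diagonal, supported on $\lfloor n/h\rfloor$ diagonal blocks of size $h$. This space has dimension at least $n(h-1)/4\ge2p^2$. The kernel of $E\mapsto CEC^T$ has at least half that dimension.

Let $G$ be a standard Gaussian element of the space, and let $G'$ be its orthogonal projection onto the kernel. The standard tail bound for the norm of a Gaussian matrix [14], applied to each block, gives $\mathbb E\|G\|\le K\sqrt{h+\log n}$. Since $G'=\mathbb E[G\mid G']$, the same bound holds for $G'$. Some entry of $G'$ has variance at least $1/2$, so $\mathbb E\|G'\|_{\max}\ge1/2$. Rescaling a suitable realization gives
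$$CEC^T=0,\qquad\|E\|=\tfrac12,\qquad\|E\|_{\max}\ge\frac{c}{\sqrt{h+\log n}}.$$
For this $E$, the two data laws are identical.

Next let the rows of $Q$ be an orthonormal basis of the row space of $C$. Since $\|Q\|_F^2\le p$, there are $a\ne b$ with $\|Qe_a\|^2,\|Qe_b\|^2\le2p/n$. Take
$$E=\theta(e_ae_b^T+e_be_a^T),\qquad\theta=\min\Big\{\frac12,\frac{n}{10p\sqrt N}\Big\}.$$
The data are a function of the vectors $Qx(t)$ and independent noise. Their Kullback–Leibler divergence is therefore at most
$$\tfrac12(N+1)\|QEQ^T\|_F^2\le16N\theta^2p^2/n^2\le0.16.$$
Pinsker's inequality bounds the total variation distance by $1/3$. The better of the two constructions proves the theorem. **QED**

*Proof of Theorem 4.2.* Take $d$ disjoint groups of $\lfloor n/d\rfloor$ neurons, and place a permutation matrix between each ordered pair of groups. This gives
$$|\mathcal A_d|\ge(\lfloor n/d\rfloor!)^{d^2}\ge\exp(nd\log n/6).$$
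Dividing by $n!$ leaves at least $\exp(nd\log n/12)$ isomorphism classes. Every $A\in\mathcal A_d$ has $\|A\|\le1/2$.

Given the whole sequence $u$, the outputs are Gaussian. The mean of $y(t)$ is $\sum_{k\ge0}H_ku(t-1-k)$, and the covariance at lag $k$ is $V_k$, where
$$H_k=CA^kB,\qquad V_k=CA^k\Big(\sum_{l\ge0}A^l(A^l)^T\Big)C^T+\mathbf 1_{k=0}I.$$
All entries of $H_k$ and $V_k$ have magnitude at most $2n^32^{-k}$.

Put $\zeta=(nN)^{-3}$, and choose $T=O(\log(nN))$ with $4n^32^{-T}\le\zeta$. Round the entries of $H_k,V_k$ for $k\le T$ down to multiples of $\zeta$. There are at most
$$\exp\big(Kp(p+m)\log^2(nN)\big)$$
possible outcomes. For small enough $c$, two non-isomorphic networks share an outcome.

Their entries differ by at most $\zeta$ for $k\le T$, and by at most $\zeta2^{T-k}$ afterwards. The expected squared distance between their output means is thus at most $(N+1)pm(T+2)\zeta^2$. The squared Frobenius distance between their output covariances is at most $(N+1)^2p^2\zeta^2$. Both quantities are $o(1)$. Both covariances are at least $I$, so the expected Gaussian Kullback–Leibler divergence is at most the sum of these two quantities. Pinsker's inequality completes the proof. **QED**
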